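\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]

\newcommand{\Rule}{\mathcal{R}}
\newcommand{\Audit}{\mathcal{R}^{\mathrm{Audit}}}
\newcommand{\ks}{{k^*}}
\newcommand{\G}{\mathcal{G}}

\title{Nearly Full Decentralization with Randomized\\ Non-Revelation Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A client with a fixed reward wants many providers to solve a verifiable task, and pays them according to the times at which their solutions arrive. In the model of Gong, Kate, Psomas and Terzoglou, costs are hidden from the client, costlier providers are strictly faster, and a reward rule is judged by its worst pure Nash equilibrium. Their harmonic rule attracts asymptotically a $1-1/e$ fraction of $\ks$, the largest number of providers whose costs the reward can cover.

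We raise this fraction to $1-o(1)$ with a rule that is drawn at random and announced before play. For positive costs, our rule always has an equilibrium, and with probability at least $1-1/\ks$ all its equilibria have $\ks-O((\ks\log \ks)^{1/3})$ participants. For this success probability, the loss is optimal up to a constant factor. We also settle the deterministic case. There, $1-1/e$ is asymptotically optimal among all rules, which removes a reward-monotonicity assumption of Gong et al. If no single cost exceeds the reward, however, the optimal deterministic guarantee is $\ks-\Theta(\sqrt{\ks})$. Our rules use the providers' identities and exact submission times.
\end{abstract}

\section{Introduction}

Blockchain applications buy proofs and other verifiable computations from outside providers. Verification protects a client from wrong answers, but not from a provider that crashes or refuses to serve her. She therefore wants her task to be solved by many providers. Each of them works only if the payment covers a cost that the client does not know.

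Gong, Kate, Psomas and Terzoglou~\cite{GKPT} formalize this problem. In a \emph{non-revelation} mechanism, the client publishes a rule that maps submission times to rewards, and providers decide for themselves whether and when to submit. The benchmark is the number $\ks$ of providers that a client who knew the costs could afford. The harmonic rule of~\cite[Theorem 3.3]{GKPT} has at least $(1-1/e)\ks-8$ participants in every equilibrium, and~\cite[Theorem 3.4]{GKPT} gives an asymptotically matching impossibility for \emph{reward-monotone} rules. To our knowledge, no better guarantee is known in this model.

In this paper we ask: \emph{how much decentralization must a client give up when she may use any non-revelation mechanism?}

\subsection{Our contribution}

We keep the model of~\cite{GKPT}: costlier agents are strictly faster, the budget holds at every action profile, and a rule is evaluated at its worst pure Nash equilibrium. Costs are positive. Besides fixed rules, we consider rules that the client draws at random and announces before the agents act.

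In Section~\ref{sec:warm} we show that no deterministic rule guarantees more than $(1-1/e)(\ks+2)$ participants (Theorem~\ref{thm:det}). The bound assumes neither reward-monotonicity nor anonymity.\footnote{The instances in the proof of~\cite[Theorem 3.4]{GKPT} give agents of different costs the same completion time, so they lie outside the assumption that costlier agents are strictly faster. All our instances satisfy that assumption.}

In Section~\ref{sec:audit} we prove our main result: randomization removes the constant-factor loss (Theorem~\ref{thm:main}). Every realization of our \emph{Audit Rule} has an equilibrium on every instance, and with probability at least $1-1/\ks$ all its equilibria have $\ks-O((\ks\log\ks)^{1/3})$ participants. The rule does not know $\ks$, and the bound does not depend on the number of agents. In Section~\ref{sec:lower} we prove a matching lower bound (Theorem~\ref{thm:lower}).

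In Section~\ref{sec:afford} we assume that no agent costs more than the whole reward. A deterministic rule then loses only $O(\sqrt{\ks})$ agents (Theorem~\ref{thm:afford}), which is again optimal. The table summarizes the worst-case number of participants.

\begin{center}
\begin{tabular}{lll}
\toprule
Mechanisms & Costs & Optimal guarantee\\
\midrule
Deterministic & positive & $(1-1/e)\ks\pm O(1)$, attained in~\cite{GKPT}\\
Deterministic & positive, at most the reward & $\ks-\Theta(\sqrt{\ks})$\\
Randomized, success $1-1/\ks$ & positive & $\ks-\Theta((\ks\log\ks)^{1/3})$\\
\bottomrule
\end{tabular}
\end{center}

The idea is that an agent who \emph{declines} a price certifies a lower bound on her own cost, and hence on the cost of every faster agent. A few well-placed absent agents can thus certify that the budget is nearly exhausted. Our rules depend on identities and read messages from exact submission times, and their constants are large. They determine what the model permits, and are not meant to replace the harmonic rule in small markets.

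\subsection{Related work}

\textbf{Computation outsourcing.} Gong et al.~\cite{GKPT} also give nearly optimal decentralization in two other settings: for revelation mechanisms, where all agents send bids, and for non-overlapping types, where the client can read costs off completion times. We collect no bids from absent agents and know nothing about the map from times to costs beyond its monotonicity. Other work on blockchain procurement studies adversarial non-delivery~\cite{BNW} and allocations that are spread over several bidders~\cite{GNR}.

\textbf{Budget-feasible incentives.} Singer~\cite{Singer} introduced truthful budget-feasible procurement, for which $1-1/e$ is the optimal large-market ratio with additive values~\cite{AGN}. Closest to our setting is the compensation design problem of Anagnostides et al.~\cite{Comp}, in whose basic model agents only opt in or out. They show that no deterministic cost-oblivious rule has price of anarchy below $2$, and they use randomized rules to go beyond large markets. Our lower bounds use their device of keeping an equilibrium fixed while making its participants cheaper. Here this must be done without violating the order between costs and times.

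\textbf{Implementation and certificates.} Letting agents announce an outcome, and rewarding an agent who challenges it, goes back to Maskin~\cite{Maskin}. An early submission is hard evidence in the sense of~\cite{BL,KT}. In our setting, an agent can speak only by doing the work, and all challenges are paid from the same budget. Our random certificates are inspired by the set-size protocol of Goldwasser and Sipser~\cite{GS}, and their analysis uses the classical first-moment bound for increasing subsequences~\cite{Ham}. Lemma~\ref{lem:mark} adapts the color-sum constructions of Tur\'an systems~\cite{KR,FR}.

\section{Preliminaries}

The client has reward $1$ and deadline $T>0$. Agent $i\in[n]$ has a type $(c_i,t_i)$, with cost $c_i>0$ and completion time $t_i\in[0,T]$. An \emph{instance} is a list of types such that $c_i>c_j$ implies $t_i<t_j$.

Agent $i$ is \emph{behind} agent $j$ if $t_i>t_j$, or if $t_i=t_j$ and $i<j$. In both cases $c_i\le c_j$. The \emph{rank} of an agent is one plus the number of agents behind her. We write $c_{(r)}$ for the cost at rank $r$, so $c_{(1)}\le c_{(2)}\le\cdots$, with $c_{(r)}=\infty$ for $r>n$. Submissions are ordered in the same way, by their submission times.

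\textbf{Non-revelation mechanisms.} Agent $i$ either submits at a time $a_i\in[t_i,T]$ and pays $c_i$, or is absent. A \emph{rule} maps each action profile to non-negative rewards for the participants, of sum at most $1$. Utility is reward minus cost, and is $0$ for an absent agent. An \emph{equilibrium} is a pure Nash equilibrium in which, as in~\cite{GKPT}, indifferent agents participate. Thus every participant receives at least her cost and cannot gain by changing her time, and every absent agent would receive strictly less than her cost at every time available to her. In particular, no participant is unpaid in an equilibrium.

A \emph{randomized} mechanism is a distribution over rules. The instance is fixed, the rule is drawn and announced, and then any equilibrium of that rule may be played. Our distributions have finite support for each $n$. In lower bounds we only need the relevant events to be measurable.

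\begin{definition}[Decentralization factor~\cite{GKPT}]
The decentralization factor $\ks$ is the largest $k$ with $\sum_{r\le k}c_{(r)}\le1$.
\end{definition}

No equilibrium has more than $\ks$ participants. Note also that $c_{(\ks+1)}>1/(\ks+1)$.

\paragraph{Useful technical facts.}
We need two random covering families. A \emph{staircase} of width $B$ is a non-decreasing vector $\sigma\in\{0,\dots,B\}^B$, with the convention $\sigma_0=0$. Its \emph{area} is $|\sigma|=\sum_j\sigma_j$, its \emph{cells} are the pairs $(j,v)$ with $1\le v\le\sigma_j$, and its \emph{steps} are the indices $j$ with $\sigma_j>\sigma_{j-1}$. Staircases are compared coordinatewise.

\begin{lemma}\label{lem:stair}
Let $B$ be a positive integer, $p\in(0,1)$, $V\in\mathbb R$ and $m=\lceil4B\sqrt p\,\rceil$. There is a random family $\G$ of staircases of width $B$, each with at most $m$ steps, such that:
\begin{enumerate}
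\item[(i)] in every realization, for every staircase $D$ with $|D|\ge V$, some $\sigma\in\G$ satisfies $\sigma\le D$;
\item[(ii)] for each fixed staircase $D$ with $|D|\le V-B$, some $\sigma\in\G$ satisfies $\sigma\le D$ with probability at most $12Be^{-pB}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $X\subseteq[B]^2$, let $\sigma^X$ be the smallest staircase whose cells include $X$. Identifying $D$ with its set of cells, $\sigma^X\le D$ if and only if $X\subseteq D$. Call $X$ \emph{short} if $\sigma^X$ has at most $m$ steps. Put $\mu(X)=p^{|X|}(1-p)^{V-|X|}$. Select each short $X$ independently with probability $\min\{1,6B\mu(X)\}$, and let $\G$ consist of the staircases $\sigma^X$ of the selected sets.

Fix $D$, and let $Y$ contain each cell of $D$ independently with probability $p$. For $X\subseteq D$,
\begin{equation}\label{eq:mu}
\mu(X)=(1-p)^{V-|D|}\Pr[Y=X].
\end{equation}
Every step $j$ of $\sigma^Y$ gives a cell $(j,\sigma^Y_j)\in Y$. So if $Y$ is not short, it contains $m$ cells that increase strictly in both coordinates. This has probability at most
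\[
\binom Bm^2p^m\le\Big(\frac{e^2B^2p}{m^2}\Big)^m\le\Big(\frac{e^2}{16}\Big)^m<\frac12 .
\]
If $|D|\ge V$, the short subsets of $D$ therefore have total $\mu$-weight at least $1/2$, and the probability that none is selected is at most $e^{-3B}$. There are at most $4^B$ staircases, so the covering property in (i) holds with probability at least $1-4^Be^{-3B}\ge1/2$.

If $|D|\le V-B$, then by~\eqref{eq:mu} some subset of $D$ is selected with probability at most $6B(1-p)^B$. Conditioning on the covering property at most doubles this probability, and gives the required distribution.
\end{proof}

\begin{lemma}\label{lem:mark}
For every sufficiently large $k$ and every $n$, there is a random family of subsets of $[n]$, called \emph{$k$-marked}, such that:
\begin{enumerate}
\item[(i)] in every realization, every set can be made $k$-marked by deleting at most $32$ elements;
\item[(ii)] each fixed set of size at least $k^{1/3}$ is $k$-marked with probability at most $2k^{-8}$.
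\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=\lceil k^{1/4}\rceil$. Give each agent an independent uniform color in $[32]\times\mathbb Z_q$, consisting of a class and a value. Mark a set if it misses some color, or if in each class the values of its members sum to $0$. If a set contains all colors, delete from each class one member whose value equals the sum of that class. This proves (i).

A fixed set of size at least $k^{1/3}$ misses a color with probability at most $32q\exp(-k^{1/3}/(32q))\le k^{-8}$. Given any assignment of classes in which the set meets every class, its $32$ sums are independent and uniform, so they all vanish with probability $q^{-32}\le k^{-8}$.
\end{proof}

\section{Non-Revelation Mechanisms}

We first show that deterministic rules cannot beat $1-1/e$. We then present the Audit Rule and prove that its loss is optimal.

\subsection{Warm-up: the harmonic rule is asymptotically optimal among deterministic rules}\label{sec:warm}

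\begin{theorem}\label{thm:det}
Let $k\ge2$, and let $\Rule$ be a rule for $k(k+1)/2$ agents that has an equilibrium on every instance. Then some instance with $\ks\ge k$ has an equilibrium with at most $(1-1/e)(\ks+2)$ participants.
\end{theorem}

\begin{proof}
For $v=1,\dots,k$, let group $v$ consist of $v$ agents of type $\big(\frac1v,\frac{v+1}{k+2}T\big)$. This instance has $\ks=k$. Fix an equilibrium, let $\ell\le k$ be its number of participants, and let $N_v$ count its participants in the groups $v+1,\dots,k$.

Define $I_v$ by changing the types in the groups $v+1,\dots,k$. Participants keep their times and get cost $1/k^2$. Absent agents get type $\big(2,\frac{T}{k+2}\big)$. Costlier agents are still strictly faster. The fixed profile is an equilibrium of $I_v$, since participants only became cheaper and no reward covers a cost of $2$. The $N_v$ cheap agents and $v-1$ agents of group $v$ are jointly affordable, so $\ks(I_v)\ge N_v+v-1$.

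Let $\kappa=\max_v\ks(I_v)$. As $I_k$ is the original instance, $\kappa\ge k$. Suppose that the $i$-th cheapest participant of the original instance is in group $v$. If $v\ge2$, then $N_{v-1}\ge i$, so $v\le\kappa+2-i$. This also holds for $v=1$, as $i\le k$. The original costs of the participants sum to at most $1$, so
\[
1\ge\sum_{i=1}^{\ell}\frac1{\kappa+2-i}\ge\ln\frac{\kappa+2}{\kappa+2-\ell}.
\]
Hence $\ell\le(1-1/e)(\kappa+2)$, and the instance that attains $\kappa$ proves the theorem.
\end{proof}

\subsection{The Audit Rule: nearly full decentralization for large $\ks$}\label{sec:audit}

\begin{theorem}[Audit Rule]\label{thm:main}
There is an absolute constant $C$ and, for every $n$, a randomized non-revelation mechanism $\Audit$ with the following properties on instances with positive costs in which costlier agents are strictly faster.
\begin{enumerate}
\item[(i)] Every realization has an equilibrium on every instance.
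\item[(ii)] On each instance with $\ks\ge2$, with probability at least $1-1/\ks$, every equilibrium has at least $\ks-C(\ks\ln\ks)^{1/3}$ participants.
\end{enumerate}
\end{theorem}

In the intended equilibrium, three participants announce who works and at what pay. They also name a staircase that lies below the sorted costs. Lemma~\ref{lem:stair} ensures that a staircase with few steps is enough to show that these costs nearly exhaust the budget. Each step is certified by an absent agent who declines the corresponding price. The proof of Theorem~\ref{thm:det} replaced such agents by impostors of cost $2$. Lemma~\ref{lem:mark} prevents this: with high probability, a block of consecutive participants is marked only if some agent who really belongs inside it has been left out. A separate fallback handles instances in which too few cheap agents can finish before the deadline to make an announcement.

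\subsubsection*{The rule}

\textbf{Parameters.} For integers $k$ and $2\le g\le k+1$, put
\[
w=\lceil100(k\ln k)^{1/3}\rceil,\qquad b=\lfloor k/w\rfloor-1,\qquad B=b+3,\qquad
\delta=\frac2{gB},\qquad V=\frac1{w\delta}-B .
\]
Thus $k-2w<bw\le k-w$. Let $p=5\ln k/B$ and $m=\lceil4B\sqrt p\,\rceil$. Fix an absolute integer constant $h\ge3$ such that, for all $k\ge h$, we have $k\ge6w$ and $p<1$, and Lemma~\ref{lem:mark} applies. For these $k$ we have $B\le2k/w$, so $m\le4\sqrt{10}\,w/1000+1$, and therefore $32m\le w$.

For all $h\le k\le n$ and all $g$, the client draws the $k$-marked sets, and a family $\G_{k,g}$ from Lemma~\ref{lem:stair} with parameters $B,p,V$. She also draws independent uniform numbers $u_1,\dots,u_n\in[0,1]$.

\begin{definition}[Proposal]
A proposal consists of:
\begin{itemize}
\item integers $h\le k\le n$ and $2\le g\le k+1$, and a staircase $\sigma\in\G_{k,g}$;
\item disjoint sets of \emph{heralds} $M$, \emph{workers} $W=W_1\sqcup\dots\sqcup W_b$, and \emph{auditors} $A$, such that
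\[
|M|=3,\qquad w-32\le|W_j|\le w,\qquad |A|\le3w,\qquad k\le|M\cup W\cup A|\le k+3,
\]
and $W_j$ is $k$-marked whenever $j\le b$ is a step of $\sigma$;
\item positive rational payments $\pi_i$, for $i\in M\cup W$, with sum $\pi<1$.
\end{itemize}
Agents not in $M\cup W\cup A$ are \emph{outsiders}.
\end{definition}

\textbf{Labels.} A \emph{label} is a proposal or a subset of $[n]$. There are countably many labels, so we can fix a sequence $\lambda_1,\lambda_2,\dots$ in which each occurs infinitely often. A time $a\in(0,T)$ has \emph{index} $v$ and label $\lambda_v$ if $a/T$ is a rational whose reduced denominator is a power of the $v$-th prime. All other times have index $0$ and no label. The times of any given index are dense in $[0,T]$.

Consider the indices that are shared by at least two submissions and whose label is a proposal. If there are any, the label of the largest is \emph{in force}. A profile \emph{conforms} to a proposal if:
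\begin{itemize}
\item the set of participants is $M\cup W$;
\item the three heralds share an index that has this proposal as its label and exceeds the index of every worker;
\item for $j<j'$, every submission from $W_j$ is behind every submission from $W_{j'}$.
\end{itemize}
After one agent deviates from a conforming profile, two heralds still share their index, and only the deviator can have a larger one. So \emph{the same proposal stays in force}. We use this in every deviation argument about proposals.

\textbf{Rewards when a proposal is in force.} Here and below, all unspecified rewards are $0$.
\begin{enumerate}
\item[(P1)] If the set of participants is $M\cup W$, worker $i$ receives $\pi_i+(1-\pi)\frac{T-a_i}{nT}$. If the profile also conforms, herald $i$ receives $\pi_i$.
\item[(P2)] If the set of participants is $M\cup W$ plus one further agent $i$, only $i$ is paid. If she is an outsider, she receives $\max\{1/g,\delta\sigma_B\}$. If she is an auditor, she receives $\delta\sigma_j$, where $j$ is largest such that some submission from $W_j$ is behind hers, and $j=0$ if there is none.
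\end{enumerate}
The budget is respected, since $\delta\sigma_j\le2/g\le1$.

\textbf{Rewards when no proposal is in force.} For $s\ge1$, let $L_s$ be the largest power of $2$ with $L_s^3\le s$. Agent $i$ is an \emph{$s$-tester} if $u_i\le1/(2L_s^2)$. For a set $S$ of size $s\ge1$, let $d(S)$ be its number of $s$-testers. Put $\omega(S)=2^{d(S)}$ if $d(S)\le24L_s$, and $\omega(S)=1$ otherwise. Put also $\omega(\emptyset)=1$. Define
\begin{equation}\label{eq:xy}
x(S)=\frac1{s+h\,\omega(S)},\qquad y(S)=\omega(S)\,x(S),\qquad\text{so that}\qquad s\,x(S)+h\,y(S)=1 .
\end{equation}
Note that $x(S)\le1/(s+h)\le y(S)$. For $i\in S$, let $x_i(S)=x(S)$ if $i$ is an $s$-tester, and $x_i(S)=1/(s+h)$ otherwise.

Now let $S$ be the set of agents who submit at time $T$, and $F$ the set of agents whose submission has label $S$.
\begin{enumerate}
\item[(F1)] If $F=\emptyset$, each $i\in S$ receives $x_i(S)$.
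\item[(F2)] If $0<|F|<h$, each member of $S$ receives $x(S)$ and each member of $F$ receives $y(S)$.
\item[(F3)] If $|F|\ge h$, the member of $F$ whose submission is behind those of the other members receives $y(S)$.
\end{enumerate}
The budget is respected by~\eqref{eq:xy}. This completes the definition of $\Audit$.

\subsubsection*{Equilibria exist}

Fix an instance. Let $Z=\{i:t_i=T\}$, and call the other agents \emph{flexible}. The members of $Z$, if there are any, have the lowest ranks and a common cost $c$. A flexible agent can submit with any index. Claims~\ref{cl:S} and~\ref{cl:exist} hold for every realization of the rule.

\begin{claim}\label{cl:S}
Let $z=\min\{|Z|,\ks\}$. There is a set $S\subseteq Z$ such that (a) $S=\emptyset$ or $x(S)\ge c$; (b) $x_j(S\cup\{j\})<c$ for all $j\in Z\setminus S$; and (c) $|S|\ge z-h-72z^{1/3}$.
\end{claim}

\begin{proof}
Order $Z$ by decreasing $u_i$, and let $P_s$ consist of its first $s$ members. Take $S=P_s$ for the largest $s$ that satisfies (a).

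For (b), suppose $s<|Z|$, so that $x(P_{s+1})<c$. If the last member of $P_{s+1}$ is an $(s+1)$-tester, then so is every $j\in Z\setminus S$, and $x_j(S\cup\{j\})=x(P_{s+1})$. Otherwise $P_{s+1}$ has no $(s+1)$-tester, and $x_j(S\cup\{j\})\le1/(s+1+h)=x(P_{s+1})$.

For (c), we may assume $z\ge1$. Let $N=24L_z\le24z^{1/3}$. We may also assume $z>h+3N$. The endpoints of $[z-h-2N,z-h]$ then have ratio less than $3$, so $L$ takes at most two values on this interval. Hence it is constant on $N+1$ consecutive integers $s_0,\dots,s_0+N$ of the interval. Either $d(P_{s_0})=0$, or $d(P_{s_0+N})\ge N+1>24L_{s_0}$. In both cases $\omega(P_{s'})=1$ for some $s'$ in the interval. Then $x(P_{s'})=1/(s'+h)\ge1/z\ge c$, so $s\ge s'\ge z-h-2N$.
\end{proof}

\begin{claim}\label{cl:exist}
An equilibrium exists.
\end{claim}

\begin{proof}
Take $S$ from Claim~\ref{cl:S}, and let $F$ be the set of flexible agents of cost at most $y(S)$.

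\emph{Case 1: $|F|<h$.} Let $S$ submit at $T$, and let $F$ submit with label $S$. No single deviation puts a proposal in force. Every participant receives at least her cost. An entrant $j\in Z\setminus S$ changes the set of submissions at $T$, so (F1) applies and she receives $x_j(S\cup\{j\})<c$. A flexible agent receives at most $y(S)$ before $T$, and at most $1/(|S|+1+h)<y(S)$ at $T$. So this profile is an equilibrium.

\emph{Case 2: $|F|\ge h$.} By~\eqref{eq:xy}, the set $S$ together with $h$ members of $F$ is affordable. Hence $\ks\ge h$. We build a proposal with $k=\ks$.

First we choose three flexible heralds of rank above $bw$ who, together with the first $bw$ ranks, cost less than $1$. If $|Z|\le k-3$, take the ranks $k-2,k-1,k$. Otherwise the first $bw$ ranks lie in $Z$, and we take three of the $h$ members of $F$ just mentioned. The remaining agents of that affordable set cost at least $c$ each, and their number is
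\begin{equation}\label{eq:room}
|S|+h-3\ge k-5-72k^{1/3}>k-w\ge bw .
\end{equation}
So this choice works.

Next we choose the staircase. Put $\gamma_j=c_{((j-1)w+1)}$ for $j\le b$, and $\gamma_j=\min\{1,c_{(k+1)}\}$ for $b<j\le B$. Let \emph{block} $j$ consist of the ranks $(j-1)w+1,\dots,jw$. For $j<b$, its members cost at most $\gamma_{j+1}$. Since $k+1-(b-1)w\le3w$,
\[
1<\sum_{r\le k}c_{(r)}+\gamma_B\le w\sum_{j=1}^B\gamma_j .
\]
Let $g$ be the least positive integer with $1/g<\gamma_B$. Then $2\le g\le k+1$ and $\gamma_B\le1/(g-1)\le\delta B$. So $D_j=\lceil\gamma_j/\delta\rceil-1$ defines a staircase, and $|D|\ge1/(w\delta)-B=V$. Choose $\sigma\in\G_{k,g}$ with $\sigma\le D$. Then $\delta\sigma_j<\gamma_j$ for all $j$.

For $j\le b$, let $W_j$ be block $j$, except that when $j$ is a step of $\sigma$ we delete at most $32$ members to make it $k$-marked. Let $A$ consist of the agents of rank at most $k$ who are not in $M\cup W$. Then $|A|\le2w+32m\le3w$ and $k\le|M\cup W\cup A|\le k+3$. The costs in $M\cup W$ sum to less than $1$, so there are rational payments $\pi_i\ge c_i$ with $\pi<1$. This is a proposal.

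Let each worker $i$ submit at $t_i$. Let the heralds submit with a common index that has this proposal as its label and exceeds the workers' indices. This profile conforms, and all participants' costs are covered. A herald cannot obtain more than $\pi_i$, and a worker loses by delaying. An outsider has rank above $k$, so she costs at least $\gamma_B>\max\{1/g,\delta\sigma_B\}$. Finally, suppose that an auditor submits and some submission from $W_j$ is behind hers. Since workers submit at their true times, that worker is behind her in rank as well. So the auditor costs at least $\gamma_j>\delta\sigma_j$. No absent agent wants to enter, and the profile is an equilibrium.
\end{proof}

\subsubsection*{All equilibria are large}

From now on we assume that $\ks$ exceeds a sufficiently large absolute constant.

\begin{claim}\label{cl:fallback}
With probability $1-\exp(-\Omega(\ks^{1/3}))$, every equilibrium with no proposal in force has at least $\ks-O(\ks^{1/3})$ participants.
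\end{claim}

\begin{proof}
Consider such an equilibrium, with $S$ and $F$ as in (F1)--(F3), and let $s=|S|$. No participant is unpaid, so the set of participants is $S\cup F$, and $|F|<h$.

A flexible agent $i\notin F$ can obtain $y(S\setminus\{i\})$: she submits with label $S\setminus\{i\}$, later than every other submission made before $T$. For $i\in S$ this is at least $1/(s-1+h)$, which exceeds her current reward. Hence $S\subseteq Z$. Moreover, every absent flexible agent costs more than $y(S)\ge1/(s+h)$. It follows that $\ks\le|Z|+h+(s+h)\le2|Z|+2h$. So if $|Z|<\ks/3$ there is no such equilibrium, and we may assume $|Z|\ge\ks/3$.

Consider the following event, which does not depend on the equilibrium. At least $|Z|/3$ members of $Z$ have $u_i>1/2$, and for every integer $s'\in[|Z|/3,|Z|+1]$ the number of $s'$-testers in $Z$ lies in $[\log_2s',24L_{s'}]$. The latter number is binomial with mean $|Z|/(2L_{s'}^2)\in[L_{s'}/4,12L_{s'}]$, and $L_{s'}=\Omega(\ks^{1/3})$ takes at most two values. By Chernoff bounds the event has the stated probability. Assume that it holds.

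An absent $j\in Z$ would be paid under (F1) if she entered, so $c>x_j(S\cup\{j\})$. If some such $j$ is not an $(s+1)$-tester, then $c>1/(s+1+h)$. As $c$ is the smallest cost, $\ks\le s+h$ and we are done.

Otherwise all of $Z\setminus S$ consists of $(s+1)$-testers. Then $s\ge|Z|/3$, and so $|Z|\le s+24L_{s+1}$ and $\omega:=\omega(S)=2^{d(S)}$. We show that
\begin{equation}\label{eq:left}
1-sc\le(2h+1)\,y(S).
\end{equation}
If $S=Z$, then $\omega\ge s$, so $y(S)\ge1/(h+1)$ and~\eqref{eq:left} holds. If there is $j\in Z\setminus S$, then $d(S\cup\{j\})\le d(S)+1$, because every $(s+1)$-tester is an $s$-tester. Hence $\omega(S\cup\{j\})\le2\omega$ and $c>1/(s+1+2h\omega)$. This gives
\[
1-sc<\frac{1+2h\omega}{s+1+2h\omega}\le(2h+1)\,y(S).
\]
If the first $\ks$ ranks contain a flexible agent, they contain all of $S$. By~\eqref{eq:left}, they then contain at most $2h+1$ absent flexible agents. Thus $\ks\le|Z|+3h\le s+24(s+1)^{1/3}+3h$. The claim follows, since $s\le\ks$.
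\end{proof}

\begin{claim}\label{cl:proposal}
With probability $1-O(\ks^{-2})$, every equilibrium with a proposal in force has at least $\ks-O((\ks\ln\ks)^{1/3})$ participants.
\end{claim}

\begin{proof}
For each pair $k,g$, define a staircase that depends only on the instance:
\[
D^{k,g}_j=\min\big\{B,\ \lfloor c_{((j+4)w)}/\delta\rfloor\big\},\qquad j\in[B].
\]
Consider the event that the following hold for all $k$ with $\ks/3\le k\le n$ and all $g$.
\begin{enumerate}
\item[(E1)] No $k$-marked set of size at least $w-32$ is obtained by deleting at most three agents from an interval of ranks contained in $[k+3]$.
\item[(E2)] If $|D^{k,g}|\le V-B$, then no $\sigma\in\G_{k,g}$ satisfies $\sigma\le D^{k,g}$.
\end{enumerate}
For a given $k$, (E1) concerns $O(k^5)$ sets, so by Lemma~\ref{lem:mark} it fails with probability $O(k^{-3})$. By Lemma~\ref{lem:stair}, (E2) fails for some $g$ with probability at most $k\cdot12Bk^{-5}=O(k^{-3})$. Summing over $k$, the event has probability $1-O(\ks^{-2})$. Assume that it holds, and fix an equilibrium with a proposal in force.

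\emph{Step 1: the form of the equilibrium.} There are at least two participants and none is unpaid. So (P1) applies and the profile conforms. A worker gains by submitting earlier, so every worker $i$ submits at $t_i$. By (P2), every outsider costs more than $\max\{1/g,\delta\sigma_B\}$. Hence $c_{(r)}>1/g$ for all $r>k+3$, and $\ks\le(k+3)+(g-1)\le3k$. In particular, (E1) and (E2) apply to this $k$.

\emph{Step 2: for every $j\in[B]$, at most $jw+3w+3$ agents cost at most $\delta\sigma_j$.} No outsider is this cheap, and $|M\cup A|\le3w+3$. So it suffices to show that all members of the sets $W_{j'}$ with $j'>j$ cost more than $\delta\sigma_j$. This is trivial if $j\ge b$ or $\sigma_j=0$. Otherwise, let $j_0$ be the last step with $j_0\le j$. Then $\sigma_{j_0}=\sigma_j$, and $W_{j_0}$ is $k$-marked. Let $i_0$ be its member of highest rank. She is behind all members of the later sets $W_{j'}$, so it suffices to find an agent behind $i_0$ who costs more than $\delta\sigma_j$.

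If some outsider is behind $i_0$, we are done. Otherwise $i_0$ has rank at most $k+3$. By (E1), the interval of ranks spanned by $W_{j_0}$ then contains at least four agents not in $W_{j_0}$. None is an outsider. None is a worker, because the profile conforms and workers submit at their true times. At most three are heralds, so one is an auditor. By submitting at her true time she would receive at least $\delta\sigma_{j_0}$. She is absent, so she costs more than $\delta\sigma_j$.

\emph{Step 3: $\ks<(B+9)w$.} By Step 2, $c_{((j+4)w)}>\delta\sigma_j$ for all $j$, so $\sigma\le D^{k,g}$. Suppose that $\ks\ge(B+9)w$. The $4w$ ranks that follow $(B+5)w$ exceed $k+3$, so each costs more than $1/g$. Therefore
\[
w\delta\,|D^{k,g}|\le w\sum_{j=1}^Bc_{((j+4)w)}\le\sum_{r\le(B+5)w}c_{(r)}\le1-\frac{4w}g=1-2w\delta B .
\]
Thus $|D^{k,g}|\le V-B$, contradicting (E2).

The number of participants is $\ell=|M\cup W|\ge k-3w$, and $(B+9)w\le k+11w$. Hence $\ell>\ks-14w$. Finally, $\ks\ge\ell\ge k/2$, so $w=O((\ks\ln\ks)^{1/3})$.
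\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Claim~\ref{cl:exist}. When $\ks$ exceeds an absolute constant, the failure probabilities in Claims~\ref{cl:fallback} and~\ref{cl:proposal} sum to at most $1/\ks$, which gives (ii). For the remaining values $\ks\ge2$, the bound is non-positive once $C$ is large enough.
\end{proof}

\subsection{The loss of the Audit Rule is optimal}\label{sec:lower}

Say that a rule \emph{$\Delta$-fails} on an instance if it has no equilibrium there, or has an equilibrium with fewer than $\ks-\Delta$ participants.

\begin{theorem}\label{thm:lower}
Let $k$ and $\Delta$ be positive integers with $\Delta\le\sqrt k/12$, and let $d=\lceil288\Delta^3/k\rceil$. For every randomized non-revelation mechanism for $3k$ agents, there is an instance with $k\le\ks\le3k$ and all costs at most $1/k$ on which it $\Delta$-fails with probability at least $1/(2^d+1)$.
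\end{theorem}

\begin{proof}
Let $J=8\Delta$, $q=\lceil k/J\rceil$ and $\eta=1/(2(J+1)k)$. Then $k\le Jq\le2k$ and $d\le2\Delta$. In the base instance, group $j\le J$ has $q$ agents of cost $(j+1)\eta\le1/(2k)$. Group $J+1$ has the remaining agents, at least $k$ in number, and they cost $1/k$. Group $j$ has completion time $(1-\frac j{J+2})T$. The first $J$ groups have total cost $\Gamma\le1$, so the decentralization factor is $\kappa=Jq+\lfloor(1-\Gamma)k\rfloor$.

For a $d$-element set $X\subseteq[J]$, obtain $I_X$ by lowering the cost of every agent in the groups of $X$ by $\eta$. Costs remain positive and non-decreasing in $j$, so $I_X$ is an instance. The total saving is
\[
dq\eta\ge\frac d{2J(J+1)}\ge\frac{288\Delta^3/k}{144\Delta^2}\ge\frac{\Delta+1}k .
\]
Hence $\ks(I_X)\ge\kappa+\Delta+1$.

Take a rule that does not $\Delta$-fail on the base instance, and fix one of its equilibria there. If $f$ agents of the first $J$ groups are absent, the budget limits the number of participants to
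\[
Jq-f+\lfloor(1-\Gamma)k+f/2\rfloor\le\kappa-\lfloor f/2\rfloor .
\]
So $f\le2\Delta+1$, and at least $6\Delta-1$ of these groups participate in full. If all groups of $X$ participate in full, then only participants become cheaper in $I_X$, and the profile remains an equilibrium. It has at most $\kappa$ participants, so the rule $\Delta$-fails on $I_X$. For a uniformly random $X$, this happens with probability at least $\big(\frac{6\Delta-d}{8\Delta}\big)^d\ge2^{-d}$.

Let $\phi$ be the largest failure probability of the mechanism over the base instance and the instances $I_X$. Averaging over $X$ gives $\phi\ge(1-\phi)2^{-d}$, as required.
\end{proof}

For large $k$, take $\Delta=\lfloor(k\log_2k/600)^{1/3}\rfloor$. The failure probability is then at least $1/(2\sqrt k+1)>1/\ks$. So the loss in Theorem~\ref{thm:main} is optimal up to a constant factor. Taking $\Delta=\lfloor\sqrt k/12\rfloor$ shows that every deterministic rule loses $\Omega(\sqrt{\ks})$ agents on some instance, even when all costs are small.

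\section{Individually Affordable Agents}\label{sec:afford}

The proof of Theorem~\ref{thm:det} uses agents who would decline even the whole reward. When there are no such agents, the client can check an auditor's position directly, by offering her the whole reward for submitting too early. This makes randomization unnecessary for $1-o(1)$ decentralization.

\begin{theorem}[Deterministic Audit Rule]\label{thm:afford}
There is an absolute constant $C'$ and, for every $n$, a deterministic rule that has an equilibrium on every instance, such that on instances with all costs in $(0,1]$ every equilibrium has at least $\ks-C'\sqrt{\ks}$ participants. By Theorem~\ref{thm:lower}, this loss is optimal up to a constant factor.
\end{theorem}

\begin{proof}
We modify $\Audit$ in three ways, which remove all of its randomness.
\begin{itemize}
\item Take $h=200$ and $w=\lceil2\sqrt k\rceil$, and define $b,B,\delta,V$ by the same formulas. We still have $k\ge6w$ for $k\ge h$.
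\item In (F1)--(F3), use $x_i(S)=x(S)=1/(s+\sqrt s+h)$ and $y(S)=(1+\sqrt s/h)\,x(S)$. We still have $s\,x(S)+h\,y(S)=1$.
\item A proposal may use any staircase of width $B$ with $|\sigma|\ge V$, and no set has to be marked. Instead, the proposal names distinct auditors $v_1,\dots,v_b\in A$. In (P2), $v_j$ receives $1$ if some submission from $W_j$ is behind hers, and $\delta\sigma_j$ otherwise. Other auditors receive $0$.
\end{itemize}

\emph{Existence.} Let $S$ be a largest subset of $Z$ with $S=\emptyset$ or $x(S)\ge c$. It satisfies (a) and (b) of Claim~\ref{cl:S}. As $zc\le1$, it also satisfies $|S|\ge z-\sqrt z-h-1$. Case 1 of Claim~\ref{cl:exist} goes through, since a flexible agent $j$ who moves to time $T$ receives $x(S\cup\{j\})<y(S)$.

In Case 2, inequality~\eqref{eq:room} becomes $|S|+h-3\ge k-\sqrt k-6>k-w$, so the heralds can be chosen as before. Take $\sigma=D$, let $v_j$ be the agent of lowest rank in block $j$, and let $W_j$ be the rest of that block. Then $|A|\le2w+b\le3w$. Every submission available to $v_j$ is behind all submissions from $W_j$. So she can obtain only $\delta\sigma_j$, which is less than her cost $\gamma_j$. The other auditors can obtain nothing, and the remaining equilibrium conditions are unchanged.

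\emph{Equilibria with no proposal in force.} For $i\in S$ we have $y(S\setminus\{i\})\ge x(S\setminus\{i\})>x(S)$. So, as in Claim~\ref{cl:fallback}, $S\subseteq Z$, $|F|<h$, and absent flexible agents cost more than $y(S)$. If $S\ne Z$, then $\ks\le1/c<s+1+\sqrt{s+1}+h$. If $S=Z$, then $\ks\le s+h+1/y(S)\le s+2h+h\sqrt s$. In both cases $s\ge\ks-O(\sqrt{\ks})$.

\emph{Equilibria with a proposal in force.} As in Step 1 of Claim~\ref{cl:proposal}, the profile conforms, workers submit at their true times, and outsiders cost more than $\max\{1/g,\delta\sigma_B\}$. The auditor $v_j$ is absent and costs at most $1$, so submitting at her true time would not earn her the reward $1$. Hence she is behind every member of $W_j$, and she costs more than $\delta\sigma_j$. This gives the statement of Step 2, and so $\sigma\le D^{k,g}$. If $\ks\ge(B+9)w$, the computation of Step 3 yields $V\le|\sigma|\le|D^{k,g}|\le V-B$, which is impossible. As before, there are more than $\ks-14w$ participants, and $k\le2\ks$.
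\end{proof}

\section{Conclusion}

With positive costs and costlier agents strictly faster, $1-1/e$ is the exact asymptotic limit of deterministic non-revelation mechanisms. The limit disappears if the client may draw her rule at random, or if every agent is individually affordable. In both cases we determined the order of the remaining loss, in the randomized case for success probability $1-1/\ks$.

Several questions remain. For the \emph{expected} loss of a randomized mechanism, Theorem~\ref{thm:main} gives $O((\ks\log\ks)^{1/3})$, while Theorem~\ref{thm:lower} with $d=1$ gives $\Omega(\ks^{1/3})$. We do not know which is tight. We make no claim about the time of the first solution, about mixed equilibria, or about the complexity of evaluating our rules. Finally, our equilibria require agents to coordinate on a detailed proposal. It would be interesting to know how close to $\ks$ a rule can come when it sees only the order in which solutions arrive.

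\end{document}
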